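\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{myfact}{Fact}
\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Minimal Actuator Placement with a Shared $L^p$ Budget:\\ From Energy to Fuel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to select few actuators for a linear system with $n$ states so that the set reachable by inputs of unit $L^p$ norm, $1\le p<\infty$, has a prescribed volume. The known guarantees concern energy, $p=2$, where the log-volume is submodular. First, we determine the worst-case submodularity ratio of the log-volume, over all convex single-actuator reachable sets, for all $n$ and $p$. Up to absolute constants it is $\max\{\theta_p,n^{-1/2}\}$, where $\theta_1=0$ and $\theta_p=(1-\theta_p)^{p/(p-1)}$ for $p>1$. Next, we give a greedy algorithm that meets the volume bound using $O(n^2)$ volume estimates. If the bound is at most a $1-1/\mathrm{poly}(n)$ fraction of the fully actuated volume, its approximation factor is $O(\log n)$ for each fixed $p>1$, and $O(\sqrt n\log n)$ for fuel, $p=1$. Finally, we prove that fuel is harder than energy: a factor of $2^{\log^{1-\varepsilon}n}$ is NP-hard to achieve for every $\varepsilon>0$. Yet a factor of $O(\log n+1/\eta)$ is achieved for every $p$ once the budget may be exceeded by a factor of $e^{\eta}$.
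\end{abstract}

\section{Introduction}

A large network can often be made controllable from a few of its nodes \cite{olshevsky}, but steering it from these nodes may take a prohibitive effort \cite{pzb}. Actuators are therefore selected with a measure of effort in mind, and the usual measure is input energy; see the survey \cite{survey}. In particular, Tzoumas, Rahimian, Pappas and Jadbabaie \cite{source} seek the fewest actuators for which the states reachable with unit energy fill a prescribed volume. For a range of the problem parameters, they approximate this number within a factor of $O(\log n)$. Their analysis, like that of \cite{summers}, uses that the reachable set is an ellipsoid, whose log-volume is a log-determinant and hence submodular.

The resource that actuators share is often not quadratic, however. Propellant and drug dosage are measured by the $L^1$ norm of the input, called its fuel, and this norm also underlies sparse control \cite{nagahara}. Large exponents penalize peaks. For $p\neq2$ the reachable set is no longer determined by a Gramian, and to our knowledge no approximation guarantee for its volume was available.

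In this paper, we ask for which $L^p$ budgets minimal actuator placement remains approximable. Our main result determines how far the log-volume can be from submodular. When the single-actuator reachable sets are arbitrary convex sets, its worst-case submodularity ratio is of order
\[
\max\{\theta_p,\;n^{-1/2}\},
\]
uniformly in $n$ and $p$ (Theorem~\ref{th:ratio}). Here $\theta_p$ is independent of the dimension, and is positive exactly when $p>1$.

This has three consequences for actuator placement (Theorem~\ref{th:alg}). The first two assume that the required volume is at most a $1-1/\mathrm{poly}(n)$ fraction of the fully actuated one. For every fixed $p>1$, a greedy algorithm meets the requirement with $O(\log n)$ times the optimal number of actuators, and this order is optimal unless P${}={}$NP. For fuel, the factor is $O(\sqrt n\log n)$. For every $p$, it is $O(\log n+1/\eta)$ if the budget may be exceeded by a factor of $e^\eta$.

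We also show that the exception at $p=1$ is not a weakness of the greedy algorithm. In the model of \cite{source}, replacing energy by fuel makes a factor of $2^{\log^{1-\varepsilon}n}$ NP-hard to achieve (Theorem~\ref{th:hard}). The reduction passes through sparse solutions of linear equations, as does the one for a single target state in \cite{reach}.

The closest results in convex geometry concern Minkowski sums, which correspond to $p=\infty$. Bobkov and Madiman \cite{bm} proved that $\vol(K)\vol(K+L+M)\le3^n\vol(K+L)\vol(K+M)$. Fradelizi, Madiman and Zvavitch \cite{fmz} improved the constant and showed that it must be exponential in $n$. Log-submodularity fails even for zonoids \cite{skor,fhm}, and related projection inequalities for the sums that arise here are studied in \cite{fmnz}. The estimates of \cite{bm,fmz} lose an additive term of order $n$ in the log-volume, which can exceed every marginal gain. Ours have no additive loss and hold for any number of summands.

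Our proof borrows two ideas. Adding convex sets by adding gradient maps is due to Alesker, Dar and Milman \cite{adm}. Solving a Monge--Amp\`ere equation for the base set, so as to reduce to a pointwise matrix inequality, is the method of Popovici \cite{popovici}, Lehmann and Xiao \cite{lx}, and Xiao \cite[Theorem~3.10]{xiao}. We apply these to minimum-effort functions. The $n^{-1/2}$ bound needs a further argument, which counts crossings of the boundary of an epigraph.

Section~\ref{sec:form} states the model and the problems. Section~\ref{sec:min} proves the main inequality and analyzes the algorithm, and Section~\ref{sec:card} treats a prescribed number of actuators. Section~\ref{sec:conc} lists what remains open. The hardness proofs and the extremal example are in the appendices.

\section{Problem Formulation}\label{sec:form}

\paragraph*{Notation}
Logarithms are natural, $x_+=\max\{x,0\}$, and $c,C,c_0,C_0$ denote positive absolute constants; $c$ and $C$ may change from line to line. For a compact convex set $K\ni0$, we write $h_K$ for its support function and $\|\cdot\|_K$ for its gauge. The convex conjugate of a function $J$ is $J^*$. Throughout, $1\le p<\infty$ and $q=p/(p-1)\in(1,\infty]$.

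\subsection{Actuator Placement Model}

We use the model of \cite{source}. The nodes are $\V=\{1,\dots,n\}$, with $n\ge2$, and
\begin{equation}\label{eq:dyn}
\dot x(t)=Ax(t)+\sum_{i\in\Delta}e_iu_i(t),\qquad x(0)=0,\qquad 0\le t\le T,
\end{equation}
where $\Delta\subseteq\V$ is the \emph{actuator set} and $e_i$ is the $i$-th coordinate vector.

\begin{mydef}[Reachable set]
The set $R_\Delta$ is the closure of the set of states $x(T)$ produced by inputs with $\sum_{i\in\Delta}\int_0^T|u_i(t)|^p\,dt\le1$. We let $f(\Delta)=\log\vol(R_\Delta)$.
\end{mydef}

The set $R_\Delta$ is compact, convex and symmetric. Moreover, $f(\Delta)>-\infty$ if and only if \eqref{eq:dyn} is controllable.

\subsection{Reachable Sets and Their Sums}

For compact convex sets containing the origin, the Firey sum \cite{firey} is defined by
\[
h_{K\oplus L}=(h_K^q+h_L^q)^{1/q}.
\]
For $p=1$ this means $K\oplus L=\conv(K\cup L)$. H\"older's inequality gives $R_\Delta=\bigoplus_{i\in\Delta}R_{\{i\}}$. Our approximation guarantees use only this identity, the symmetry of the summands, and $\vol R_\V>0$. Hence they also hold for time-varying dynamics, for vector inputs, and for other norms on the individual input signals.

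\subsection{Actuator Placement Problems}

Given a bound $E\le f(\V)$, the first problem is
\begin{equation}\tag{I}\label{pr:one}
\underset{\Delta\subseteq\V}{\text{minimize}}\quad|\Delta|\qquad\text{subject to}\quad f(\Delta)\ge E.
\end{equation}
We denote its value by $k(E)$, and set
\[
D=f(\V)-E,\qquad \underline D=\min\{1,D\}.
\]
Thus $e^{-D}$ is the required fraction of the fully actuated volume. Given an integer $r$, the second problem is
\begin{equation}\tag{II}\label{pr:two}
\underset{\Delta\subseteq\V}{\text{maximize}}\quad f(\Delta)\qquad\text{subject to}\quad|\Delta|\le r.
\end{equation}
For $p=2$ these are the two problems of \cite{source}, up to an affine change of $E$.

\subsection{The Submodularity Ratio}

Let $K_0,K_1,\dots,K_k\subset\R^n$ be compact convex sets that contain the origin, with $\vol K_0>0$. Define the joint gain and the individual gains by
\begin{equation}\label{eq:gains}
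g=\log\frac{\vol(K_0\oplus K_1\oplus\dots\oplus K_k)}{\vol K_0},\qquad
\sigma_i=\log\frac{\vol(K_0\oplus K_i)}{\vol K_0},\qquad \sigma=\sum_{i=1}^k\sigma_i .
\end{equation}
Submodularity would imply $\sigma\ge g$. The following relaxation is due to Das and Kempe \cite{daskempe}.

\begin{mydef}[Submodularity ratio]
The number $\gamma(n,p)$ is the infimum of $\sigma/g$ over all $k$ and all such sets with $g>0$.
\end{mydef}

To bound it we use two known facts. In the second, $\nabla^2$ is the Hessian of a convex function in the sense of Alexandrov, which exists almost everywhere.

\begin{myfact}[{\cite{summers,source}}]\label{f:det}
If $M_0,\dots,M_k\succeq0$, then $\det(I+\sum_iM_i)\le\prod_i\det(I+M_i)$.
\end{myfact}

\begin{myfact}[{\cite{brenier,mccann}}]\label{f:ot}
Let $\rho_0,\rho_1$ be almost everywhere positive probability densities on $\R^n$ with finite second moments. There is a convex $\varphi:\R^n\to\R$ whose gradient pushes $\rho_0$ forward to $\rho_1$, and $\rho_0=\rho_1(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere. Moreover, $\int F(\nabla\phi)\det\nabla^2\phi\le\int F$ for every convex $\phi:\R^n\to\R$ and every Borel $F\ge0$.
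\end{myfact}

\section{Minimal Actuator Sets with a Shared Budget}\label{sec:min}

We first perturb $f$ so that it is finite on all actuator sets. Then we bound the submodularity ratio, and use the bound to analyze a greedy algorithm.

\subsection{An $\epsilon$-close Auxiliary Objective}

In analogy with the perturbed Gramian of \cite{source}, add a weak fictitious actuator:
\[
f_\epsilon(\Delta)=\log\vol(R_\Delta\oplus\epsilon R_\V).
\]
This function is non-decreasing, $f_\epsilon\ge f$, and $f_\epsilon(\emptyset)=f(\V)-n\log(1/\epsilon)$.

\begin{myproposition}\label{p:eps}
Let $0<\delta\le1$ and $0<\epsilon\le\delta e^{-D}/(4n^2)$. If $f_\epsilon(\Delta)\ge E$, then $f(\Delta)\ge f_\epsilon(\Delta)-\delta$.
\end{myproposition}

\begin{proof}
Let $K=R_\Delta\oplus\epsilon R_\V$ and $0\ne x\in R_\V$. Let $P$ be the $(n-1)$-volume of the projection of $K$ onto $x^\perp$. The longest chord of $K$ parallel to $x$ passes through the origin, so $\vol K\le2P|x|/\|x\|_K$. Steiner symmetrization gives $\vol\conv(K\cup\{\pm x\})\ge2P|x|/n$. This hull lies in $(1+\epsilon)R_\V$, and therefore
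\[
\|x\|_K\le n(1+\epsilon)^n\frac{\vol R_\V}{\vol K}\le2ne^D .
\]
Thus $\epsilon R_\V\subseteq\frac{\delta}{2n}K$, and $h_K\le h_{R_\Delta}+\frac{\delta}{2n}h_K$. It follows that $R_\Delta\supseteq(1-\frac\delta{2n})K$, and $(1-\frac{\delta}{2n})^n\ge e^{-\delta}$.
\end{proof}

\subsection{The Submodularity Ratio of the Log-Volume}

For $p>1$, let $\theta_p\in(0,\frac12)$ be the root of $\theta=(1-\theta)^q$, and let $\theta_1=0$. This number increases with $p$; for instance, $\theta_2=0.381\ldots$

\begin{mytheorem}[Submodularity ratio]\label{th:ratio}
There is an absolute constant $c_0\in(0,1]$ such that, for all $n$, $k$ and $1\le p<\infty$, the gains \eqref{eq:gains} satisfy
\begin{align}
\sigma&\ge\theta_p\,g,\label{eq:A}\\
\sigma&\ge\tfrac18\min\{g,\;g^2/n\},\label{eq:B}\\
\sigma&\ge c_0\,g/\sqrt n.\label{eq:C}
\end{align}
Conversely, $\gamma(n,p)\le C\max\{\theta_p,n^{-1/2}\}$, already for $k\le2$ and symmetric sets.
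\end{mytheorem}

The converse is proved in Appendix~\ref{app:sharp}. The three lower bounds share the following construction.

\paragraph*{A coupling}
The gains are continuous in $p$ and in the sets. We may therefore assume that $p>1$, and that each $K_i$ has the origin in its interior and a smooth boundary of positive curvature. Let $K=K_0\oplus\dots\oplus K_k$, and introduce the minimum-effort functions $J_i=\|\cdot\|_{K_i}^p$ and $J=\|\cdot\|_K^p$.

The conjugate $J_i^*$ is $h_{K_i}^q$ times a constant that depends only on $p$. Hence $J^*=\sum_{i=0}^kJ_i^*$, and Firey sums correspond to infimal convolutions of effort functions. For $y\ne0$ and $0\le i\le k$, put
\[
z_i=\nabla J_i^*(y),\quad H_i=\nabla^2J_i^*(y)\succ0,\quad v_i=J_i(z_i),\qquad
z=\sum_{i=0}^kz_i,\quad H=\sum_{i=0}^kH_i,\quad \bar v=\sum_{i=1}^kv_i .
\]
Fenchel's equality gives $J(z)=v_0+\bar v$.

Choose $y$ at random with density proportional to $e^{-J(z)}\det H$. Then $z$ has density proportional to $e^{-J}$, and $\Ex\bar v\le\Ex J(z)=n/p\le n$. By Fact~\ref{f:ot}, there is a convex $\varphi$ such that $a=\nabla\varphi(y)$ has density proportional to $e^{-J_0}$. Let $G=\nabla^2\varphi(y)$. Since $\int e^{-J}=\Gamma(1+n/p)\vol K$, and likewise for $J_0$, almost surely $G\succ0$ and
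\begin{equation}\label{eq:MA}
\log\frac{\det H}{\det G}=g+J(z)-J_0(a).
\end{equation}

Let $\Ep_0\subseteq\Ep_i\subseteq\Ep$ be the epigraphs of the effort functions of $K_0$, $K_0\oplus K_i$ and $K$. Let $\omega$ be the multiple of the measure $e^{-h}\,dx\,dh$ on $\R^n\times\R$ for which
\[
\omega(\Ep_0)=1,\qquad\omega(\Ep_i)=e^{\sigma_i},\qquad\omega(\Ep)=e^g .
\]
Let $\xi$ be a standard exponential variable independent of $y$. A \emph{test point} is a random point $X=(\nabla\phi(y),\chi(y)+\xi)$, with $\phi$ convex and $\chi$ measurable. Its \emph{weight} is
\[
w(X)=e^{J_0(a)-\chi(y)}\,\frac{\det\nabla^2\phi(y)}{\det G}.
\]
The density of $(y,\xi)$ is $e^{-J_0(a)-\xi}\det G/\int e^{-J_0}$. Integrating over $\xi$ and applying the last part of Fact~\ref{f:ot}, we obtain, for every Borel set $\mathcal F$,
\begin{equation}\label{eq:test}
\Ex\big[w(X)\,\one\{X\in\mathcal F\}\big]\le\omega(\mathcal F).
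\end{equation}

\begin{proof}[Proof of \eqref{eq:A} and \eqref{eq:B}]
Fix $0<t\le1$ and $\pi\ge t^p$, and let $\theta=t/(1+t)$. Let $\bar G\succeq G$ be any matrix depending measurably on $y$; this freedom is needed only for \eqref{eq:C}. Define
\begin{align*}
\ell_0&=\log\det(I+t\bar G^{-1}H_0)-n\log(1+t)+\theta\,(J_0(a)-v_0),\\
\ell_i&=\log\det(I+t\bar G^{-1}H_i)-\pi v_i,\qquad 1\le i\le k.
\end{align*}
By convexity, the test point $\big((1-\theta)a+\theta z_0,\;(1-\theta)J_0(a)+\theta v_0+\xi\big)$ lies in $\Ep_0$. Since $J_i(tz_i)=t^pv_i$, the test point $\big(a+tz_i,\;J_0(a)+\pi v_i+\xi\big)$ lies in $\Ep_i$. Their weights are at least $e^{\ell_0}$ and $e^{\ell_i}$, so
\begin{equation}\label{eq:exp}
\Ex e^{\ell_0}\le1,\qquad\Ex e^{\ell_i}\le e^{\sigma_i}.
\end{equation}
Fact~\ref{f:det} and the concavity of $\log\det$ give
\[
\sum_{i=0}^k\log\det(I+t\bar G^{-1}H_i)-n\log(1+t)\ge\log\det\big((1-\theta)I+\theta\bar G^{-1}H\big)\ge\theta\log\frac{\det H}{\det\bar G}.
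\]
Together with \eqref{eq:MA}, this yields
\begin{equation}\label{eq:sum}
\sum_{i=0}^k\ell_i\ge\theta g-\theta\log\frac{\det\bar G}{\det G}-(\pi-\theta)\bar v .
\end{equation}
Now take $\bar G=G$. By Jensen's inequality and \eqref{eq:exp},
\[
\sigma\ge\theta g-(\pi-\theta)\,\Ex\bar v .
\]
For $t=\theta_p/(1-\theta_p)$ we have $t^p=\theta=\theta_p$, so the choice $\pi=\theta$ proves \eqref{eq:A}. The choice $\pi=t$ gives $\sigma\ge\theta(g-tn)$, and $t=\min\{1,g/(2n)\}$ proves \eqref{eq:B}.
\end{proof}

For fuel and a joint gain of order one, \eqref{eq:B} gives only $\sigma\ge c/n$. To do better, we follow a segment from $\Ep_0$ into $\Ep$. Shortly before the segment leaves $\Ep_0$, a single actuator can push it out, and this contributes to that actuator's gain. The main task is to control the weight of the pushed point.

\begin{proof}[Proof of \eqref{eq:C}]
By \eqref{eq:A} and \eqref{eq:B}, we may assume that $p\le2$ and $0<g\le\sqrt n$. We may then also assume that $\sigma\le1/100$, so that
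\[
S:=\sum_{i=1}^k(e^{\sigma_i}-1)\le2\sigma\le1/50 .
\]

\emph{Step 1: Segments leave $\Ep_0$.} For $0\le s\le1$, let $G_s=(1-s)G+sH$ and
\[
X_s=\big((1-s)a+sz,\;(1-s)J_0(a)+sJ(z)+\xi\big)\in\Ep .
\]
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $G^{-1}H$. By \eqref{eq:MA},
\[
w(X_s)=e^{sg+d_s},\qquad d_s=\sum_j\big[\log(1-s+s\mu_j)-s\log\mu_j\big],
\]
and each term of $d_s$ is non-negative. From \eqref{eq:test} with $\mathcal F=\Ep$ and Jensen's inequality, $\Ex d_s\le(1-s)g$.

Note that $d_{1/2}=\sum_j\log\cosh(\frac12\log\mu_j)$. For $x\ge0$ we have $\operatorname{arccosh}(e^x)=x+\log(1+\sqrt{1-e^{-2x}})\le x+\sqrt{2x}$. Hence
\begin{equation}\label{eq:Lam}
\Lambda:=\sum_j|\log\mu_j|\le2d_{1/2}+2\sqrt{2n\,d_{1/2}} .
\end{equation}
Let $s_0=1/(2\max\{1,g\})$, and let $\mathcal X$ be the event $X_{s_0}\notin\Ep_0$. From \eqref{eq:test} with $\mathcal F=\Ep_0$,
\begin{equation}\label{eq:exit}
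\Prb(\mathcal X)\ge1-e^{-s_0g}\ge\tfrac13\min\{1,g\}.
\end{equation}

\emph{Step 2: Counting crossings.} The point $X_0$ is interior to $\Ep_0$. On $\mathcal X$, the segment meets the boundary of $\Ep_0$ at a time $\tau\in(0,s_0)$. Let $L$ be the linear functional whose maximum over $\Ep_0$ is attained at $X_\tau$, normalized by $L(X_1-X_0)=1$. Then $L(X_s)-L(X_\tau)=s-\tau$ and $\lambda:=-L(0,1)\ge0$.

Set $\kappa=2^{1-p}$, so that $(p-1)/2\le1-\kappa\le p-1$. For $1\le i\le k$ put
\[
U_i=(z_i,\kappa v_i),\qquad b_i=L(U_i),\qquad b=\sum_{i=1}^k(b_i)_+ .
\]
We have $\sum_iU_i=X_1-(z_0,v_0+\xi)-(0,(1-\kappa)\bar v)$, and $(z_0,v_0+\xi)\in\Ep_0$. Therefore $\sum_ib_i\ge1-\tau+\lambda(1-\kappa)\bar v$, which implies
\begin{equation}\label{eq:b}
b\ge\tfrac12,\qquad\sum_i|b_i|\le2b,\qquad\lambda(p-1)\bar v\le2b .
\end{equation}

For $0<t\le\frac12$, call an outcome in $\mathcal X$ \emph{$t$-regular} if $tb\ge1/(200\sqrt n)$ and
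\begin{equation}\label{eq:reg}
\log\det(I+tG_s^{-1}H_i)-tv_i\ge-C_0\qquad\text{for all }1\le i\le k,\ 0\le s\le s_0 .
\end{equation}
Steps 3 and 4 show that, for a suitable absolute constant $C_0$, some deterministic $t$ satisfies
\begin{equation}\label{eq:claim}
\Prb(t\text{-regular})\ge\tfrac1{12}\min\{1,g\}.
\end{equation}

We first deduce \eqref{eq:C} from \eqref{eq:claim}. Let $N(s)$ be the number of indices $i$ with $X_s+tU_i\in\Ep_i\setminus\Ep_0$. For a regular outcome and $s\le s_0$, the test point $X_s+tU_i$ has weight at least $e^{-C_0}$. Summing \eqref{eq:test} over $i$ gives
\[
\Ex\big[N(s)\,\one\{t\text{-regular}\}\big]\le e^{C_0}S,\qquad0\le s\le s_0 .
\]
If $s\le\tau$, then $X_s+tU_i\in\Ep_i$, because $t^p\le\kappa t$. If $s>\tau-tb_i$, then $L$ separates this point from $\Ep_0$. Consequently, either $tb_i>\tau$ for some $i$ and $N(0)\ge1$, or $\int_0^{s_0}N(s)\,ds\ge tb$. It follows that
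\[
\Prb(t\text{-regular})\le e^{C_0}S\,(1+200\sqrt n\,s_0)\le C\sigma\frac{\sqrt n}{\max\{1,g\}},
\]
where we used $\sqrt n\,s_0\ge\frac12$. Comparing with \eqref{eq:claim} proves \eqref{eq:C}.

\emph{Step 3: Proof of \eqref{eq:claim} for $g\ge1$.} Take $t=\pi=1/(100\sqrt n)$; then $tb\ge1/(200\sqrt n)$ on $\mathcal X$. In a basis where $G=I$ and $H=\operatorname{diag}(\mu_j)$, let $\bar G=\operatorname{diag}(1+s_0(\mu_j-1)_+)$. Then $\bar G\succeq G_s$ for all $s\le s_0$. By \eqref{eq:Lam}, $\Ex\Lambda\le g+2\sqrt{ng}$, so
\[
\Ex\log\frac{\det\bar G}{\det G}\le\Ex d_{s_0}+s_0\,\Ex\Lambda\le g+\tfrac12+\sqrt{n/g}\le3\sqrt n .
\]
Now \eqref{eq:exp} and \eqref{eq:sum} give
\[
\Ex\sum_{i=0}^k(e^{\ell_i}-1-\ell_i)\le S+3t\sqrt n+t^2n<0.051 .
\]
Each summand is non-negative, and it exceeds $1/e$ if $\ell_i<-1$. Hence, except with probability less than $1/6$, all $\ell_i$ are at least $-1$, and then \eqref{eq:reg} holds with $C_0\ge1$. With \eqref{eq:exit}, this proves \eqref{eq:claim}.

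\emph{Step 4: Proof of \eqref{eq:claim} for $g<1$.} Here $s_0=\frac12$. The event $\mathcal X$ may be rare, so the outcomes that we discard must have probability proportional to $g$. We discard three sets of probability at most $g/20$ each.

First, $X_1$ has law proportional to $\omega$ on $\Ep$. It lies outside $\Ep_0$ with probability $1-e^{-g}\le g$, and it does so on $\mathcal X$. The slice of $\Ep\setminus\Ep_0$ at height $h$ has volume proportional to $h^{n/p}$. Thus, given $X_1\notin\Ep_0$, the height of $X_1$ has mean $n/p+1\le2n$. By Markov's inequality, we may discard the outcomes of $\mathcal X$ with $J(z)>40n$.

Second, \eqref{eq:test} for $X_{1/2}$ and $\mathcal F=\Ep\setminus\Ep_0$ gives $\Ex[e^{d_{1/2}}\one_{\mathcal X}]\le e^g-1\le2g$. We discard the outcomes with $d_{1/2}>\log40$. On the rest, $\Lambda\le C\sqrt n$ by \eqref{eq:Lam}.

Split the remaining outcomes into $\mathcal X_1$, where $b>\sqrt n/8$, and $\mathcal X_2$, where $b\le\sqrt n/8$. Those in $\mathcal X_1$ are $t$-regular for $t=1/(2n)$, because $tv_i\le20$.

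For $\mathcal X_2$, let $\alpha=1/(2\sqrt n)$ and $r_i=\tr(H^{-1}H_i)$. For each $\zeta\in\{-1,1\}^k$ consider the test point
\[
X^\zeta=X_1+\sum_{i=1}^k\Big(\alpha\zeta_iz_i,\;\big((1+\alpha\zeta_i)^p-1\big)v_i\Big).
\]
It lies in $\Ep$, since it arises by rescaling each $z_i$ by $1+\alpha\zeta_i$. We have $|(1\pm\alpha)^p-(1\pm\alpha)|\le2(p-1)\alpha$. Hence the $i$-th summand differs from $\alpha\zeta_iU_i$ only in height, and by at most $3(p-1)\alpha v_i$. By \eqref{eq:b}, on $\mathcal X_2$,
\[
L(X^\zeta)-L(X_\tau)\ge1-\tau-8\alpha b>0,
\]
so $X^\zeta\in\Ep\setminus\Ep_0$.

The eigenvalues of $H^{-1}\sum_{i\ge1}\zeta_iH_i$ lie in $[-1,1]$. For $|x|\le\frac12$ we have $\log(1+x)\ge x-x^2$ and $(1+x)^p\le1+px+x^2$. Therefore, on $\mathcal X_2$,
\[
\log w(X^\zeta)\ge g+\alpha\sum_{i=1}^k\zeta_i(r_i-pv_i)-\alpha^2(n+J(z))\ge g+\alpha\sum_{i=1}^k\zeta_i(r_i-pv_i)-11 .
\]
Apply \eqref{eq:test} with $\mathcal F=\Ep\setminus\Ep_0$ and average over $\zeta$:
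\[
\Ex\Big[\one_{\mathcal X_2}\prod_{i=1}^k\cosh\big(\alpha(r_i-pv_i)\big)\Big]\le e^{11}g .
\]
After discarding a third set of probability at most $g/20$, we thus have $\max_{i\ge1}|r_i-pv_i|\le C\sqrt n$ on $\mathcal X_2$.

These outcomes are $t$-regular for $t=\alpha$. Indeed, $\alpha b\ge1/(4\sqrt n)$. In the basis of Step 3, let $\hat G=\operatorname{diag}(\max\{1,\mu_j\})$, so that $\hat G\succeq G_s$ and $\hat G\succeq H\succeq H_i$. Then
\[
r_i-\tr(\hat G^{-1}H_i)\le\tr\big((H^{-1}-\hat G^{-1})H\big)=\sum_j(1-\mu_j)_+\le\Lambda ,
\]
and consequently
\[
\log\det(I+\alpha G_s^{-1}H_i)-\alpha v_i\ge\alpha(r_i-pv_i-\Lambda)-\alpha^2n\ge-C .
\]
The retained outcomes have probability at least $g/3-3g/20\ge g/6$. One of the two values of $t$ therefore satisfies \eqref{eq:claim}.
\end{proof}

\subsection{Approximation Algorithm for Problem~\eqref{pr:one}}

Let $\gamma=\max\{\theta_p,c_0/\sqrt n\}$, and suppose that $D>0$. Choose
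\begin{equation}\label{eq:par}
\delta\le\frac{c_0\underline D}{8n^2},\qquad\epsilon\le\frac{\delta e^{-D}}{4n^2},
\end{equation}
each within a constant factor of its bound. Algorithm~\ref{alg} is the greedy covering algorithm of \cite{wolsey}, run on estimates $\hat f$ with $|\hat f-f_\epsilon|\le\delta$.

\begin{algorithm}[h]
\caption{Approximation algorithm for Problem~(I).}\label{alg}
\begin{algorithmic}
\REQUIRE Bound $E$, parameters $\delta,\epsilon$ as in \eqref{eq:par}, estimates $\hat f$.
\ENSURE Actuator set $\Delta$.
\STATE $\Delta\leftarrow\emptyset$
\WHILE{$\hat f(\Delta)<E+2\delta$}
\STATE Add to $\Delta$ a node $i\notin\Delta$ that maximizes $\hat f(\Delta\cup\{i\})$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In the analysis we compare the last few steps with the full set $\V$, which removes any dependence on how large $D$ is. Capping the costs and then finishing with a few extra steps is a device that Young \cite{young} uses for $k$-median.

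\begin{mytheorem}[Approximation factor]\label{th:alg}
Let $1\le p<\infty$ and $D>0$. Algorithm~\ref{alg} uses $O(n^2)$ estimates. It returns a set $\Delta$ that makes \eqref{eq:dyn} controllable and satisfies
\begin{align}
f(\Delta)&\ge E,\label{eq:feas}\\
|\Delta|&\le C\min\{1/\theta_p,\sqrt n\}\,\log(n/\underline D)\;k(E).\label{eq:exact}
\end{align}
Moreover, for every $\eta\in(0,1]$ with $\eta n\le D$,
\begin{equation}\label{eq:slack}
|\Delta|\le C\,(\log n+1/\eta)\;k(E+\eta n).
\end{equation}
\end{mytheorem}

\begin{proof}
The loop ends at the latest when $\Delta=\V$, since $\hat f(\V)\ge E+D-\delta\ge E+2\delta$. On exit, $f_\epsilon(\Delta)\ge E+\delta$. Proposition~\ref{p:eps} gives \eqref{eq:feas}, and hence controllability.

Consider an iteration; at its start, $f_\epsilon(\Delta)<E+3\delta$. Let $M$ be the largest increase of $f_\epsilon$ that one node can produce. For any $\mathcal O\subseteq\V$ with $f(\mathcal O)>f_\epsilon(\Delta)$, apply Theorem~\ref{th:ratio} to $K_0=R_\Delta\oplus\epsilon R_\V$ and the sets $R_{\{i\}}$, $i\in\mathcal O\setminus\Delta$. This gives
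\begin{equation}\label{eq:M}
M\ge\frac{\Phi\big(f(\mathcal O)-f_\epsilon(\Delta)\big)}{|\mathcal O|},\qquad\Phi(x)=\max\big\{\gamma x,\;\tfrac18\min\{x,x^2/n\}\big\}.
\end{equation}
For $\mathcal O=\V$ we get $M\ge\Phi(D/2)/n\ge4\delta$. The selected node therefore gains at least $M-2\delta\ge M/2$. In particular, once $f_\epsilon(\Delta)\ge E-D/n$, the number of remaining iterations is at most
\begin{equation}\label{eq:finish}
1+4D/\Phi(D/2).
\end{equation}

To prove \eqref{eq:exact}, let $\mathcal O$ be optimal for $E$ and let $k=k(E)$. By \eqref{eq:M}, each iteration multiplies the gap $E-f_\epsilon(\Delta)$, while it is positive, by at most $1-\gamma/(2k)$. Initially the gap is at most $n\log(1/\epsilon)\le Cn(D+\log(n/\underline D))$. It falls below $D/n$ within $C\gamma^{-1}k\log(n/\underline D)$ iterations. By \eqref{eq:finish}, at most $1+8/\gamma$ more follow.

The bound \eqref{eq:slack} is trivial if $\eta<1/n$. Otherwise $D\ge1$. Let $k=k(E+\eta n)$ and $x=E+\eta n-f_\epsilon(\Delta)$. Initially $x\le n\log(1/\epsilon)$, and $x\ge\eta n/2$ at the start of every iteration. While $x>n$, each iteration multiplies $x$ by at most $1-1/(16k)$. Thus $x\le\max\{n,D/n\}$ after $Ck\log n$ iterations.

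If $D\ge n^2$, then $\Phi(D/2)\ge D/16$, and \eqref{eq:finish} leaves $O(1)$ iterations. If $D<n^2$, then $x\le n$. Each further iteration reduces $x$ by at least $x^2/(16nk)$, and so, unless it is the last, it raises $1/x$ by at least $1/(16nk)$. There are at most $1+32k/\eta$ such iterations.
\end{proof}

For $D\ge1/\mathrm{poly}(n)$, the factor in \eqref{eq:exact} is $O(\log n)$ for each fixed $p>1$, and $O(\sqrt n\log n)$ for fuel. It does not depend on the horizon or on the conditioning of the system.

To interpret \eqref{eq:slack}, run the algorithm with the bound $E-\eta n$. Its output has $O(\log n+1/\eta)\,k(E)$ actuators, and it meets the original bound $E$ with inputs of norm $e^\eta$. This holds for every feasible $E$ and every $p$.

As for computation, suppose that the support functions of the sets $R_{\{i\}}$ can be evaluated in time polynomial in the input length and the number of bits requested. Suppose also that $R_\V$ lies between two known balls whose radii have polynomial bit length. The ellipsoid method then supplies weak membership oracles for the sets $R_\Delta\oplus\epsilon R_\V$ \cite{gls}. The randomized volume algorithm of \cite{dfk} supplies all the estimates with high probability, in time polynomial in the input length, $D$ and $1/D$.

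\section{Maximum Volume with a Prescribed Number of Actuators}\label{sec:card}

Problem~\eqref{pr:two} can be treated by bisection on $E$, as in \cite{source}, or by extending a controllable set, as in \cite{summers}. Both approaches now have guarantees for every $p$.

\begin{mycorollary}[Approximation of Problem~\eqref{pr:two}]
Let $1\le p<\infty$ and $\gamma=\max\{\theta_p,c_0/\sqrt n\}$.
\begin{enumerate}
\item Let $f^\star$ be the value of \eqref{pr:two}, let a finite $E_0\le f^\star$ be known, and let $0<\nu\le1$. Then $O(\log(2+(f(\V)-E_0)/\nu))$ runs of Algorithm~\ref{alg} find a set with $f(\Delta)\ge f^\star-\nu$ and $|\Delta|\le C\gamma^{-1}r\log(n/\nu)$.
\item Let $\Delta_0$ make \eqref{eq:dyn} controllable, and let $\Delta$ arise from it by $r$ greedy steps on the exact values of $f$. Then
\[
f(\Delta)-f(\Delta_0)\ge(1-e^{-\gamma})\max_{|\mathcal O|\le r}\big[f(\Delta_0\cup\mathcal O)-f(\Delta_0)\big].
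\]
\end{enumerate}
\end{mycorollary}

\begin{proof}
For the first claim, call an integer $j\ge1$ successful if the algorithm, run with $E=f(\V)-j\nu$, returns at most $C\gamma^{-1}r\log(n/\nu)$ nodes. Call $j=0$ unsuccessful. By \eqref{eq:exact}, every $j\ge1$ with $f(\V)-j\nu\le f^\star$ is successful. Bisection finds a successful $j$ whose predecessor is unsuccessful, and then $f(\V)-j\nu\ge f^\star-\nu$.

For the second claim, Theorem~\ref{th:ratio} shows that each step closes at least a fraction $\gamma/r$ of the remaining gap.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The logarithmic guarantee for minimal actuator placement does not need a Gramian. It holds for every fixed $p>1$ when the required volume is not extremely close to the fully actuated one. For fuel it fails unless P${}={}$NP, and any fixed fraction of extra fuel restores it.

Two questions remain. For fuel, the best polynomial-time factor is not determined: our bounds are $2^{\log^{1-\varepsilon}n}$ and $O(\sqrt n\log n)$. For $p>1$, Theorem~\ref{th:ratio} is sharp in order over general convex sets, but the reachable sets of \eqref{eq:dyn} may have a larger ratio, as they do for $p=2$.

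\appendices

\section{Computational Complexity of Problem~(I)}\label{app:hard}

A monotone formula is built from variables by AND and OR gates, which we take to have two inputs each.

\begin{myfact}[Dinur and Safra \cite{ds}]\label{f:ds}
For every $\varepsilon>0$, given a monotone formula with $N$ nodes, it is NP-hard to approximate the least number of true variables in a satisfying assignment within a factor of $2^{\log^{1-\varepsilon}N}$.
\end{myfact}

\begin{mytheorem}[Hardness for fuel]\label{th:hard}
Let $p=1$ and $T=1$. For every $\varepsilon>0$, it is NP-hard to approximate Problem~\eqref{pr:one}, with $A$ and $E$ rational and given in binary, within a factor of $2^{\log^{1-\varepsilon}n}$. This remains true when $D\ge0.1$ and the returned set need only attain half of the required volume.
\end{mytheorem}

\begin{proof}
\emph{Step 1: A non-negative linear system.} Take a formula with $N$ nodes whose root is a gate. For each variable $j$, introduce unknowns $\bar w_j$ and $w_{j,1},\dots,w_{j,4N}$. The latter are called the copies of $j$, and all leaves labeled $j$ share $\bar w_j$. For each gate $u$, introduce $w_u$ and $\bar w_u$. Impose the following equations, in which every $s$ is a new slack unknown:
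\begin{align*}
w_{j,l}+\bar w_j&=1&&\text{for each variable $j$ and each $l$},\\
w_u+\bar w_u&=1&&\text{for each gate $u$},\\
w_u+\bar w_{u'}+s&=1&&\text{for each AND gate $u$ and each input $u'$ of it},\\
\tfrac12(w_u+\bar w_{u'}+\bar w_{u''}+s)&=1&&\text{for each OR gate $u$ with inputs $u',u''$},\\
w_{\rm root}&=1.
\end{align*}
At most $4N$ unknowns are not copies. Using truth values, a satisfying assignment with $k\ge1$ true variables gives a non-negative solution with at most $4Nk+4N\le8Nk$ non-zero entries.

Conversely, let $w\ge0$ satisfy all equations within $\varsigma=1/(6N)$. Declare a variable true if all its copies are non-zero. We claim that $1-\bar w_u\le3\varsigma N_u$ for every false node $u$, where $N_u$ is the size of its subformula.

At a false leaf, $1-\bar w_u\le\varsigma$. At a false gate, $1-\bar w_u\le\varsigma+w_u$. Moreover, $w_u\le\varsigma+(1-\bar w_{u'})$ for a false input $u'$ of an AND gate, and $w_u\le2\varsigma+(1-\bar w_{u'})+(1-\bar w_{u''})$ for an OR gate. The claim follows by induction.

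A false root would have $\bar w_{\rm root}\ge\frac12$, whereas the equations force $\bar w_{\rm root}\le2\varsigma$. Hence, if a set $\Delta$ of unknowns contains the support of such a $w$, then the at most $|\Delta|/(4N)$ variables with all their copies in $\Delta$ satisfy the formula.

Let the system have $r$ equations and $m$ unknowns. Rescale its columns to vectors $a_1,\dots,a_m\in\R^r_{\ge0}$ whose entries sum to $r$. A non-negative solution supported on $\Delta$ exists if and only if the all-ones vector belongs to $Y_\Delta=\conv\{a_i:i\in\Delta\}$.

\emph{Step 2: Hulls of polydiscs.} Let $d\ge m$ and $n=2rd$. View $\R^n$ as $r$ blocks of $d$ complex coordinates. For $y\in\R^r_{\ge0}$, let $P(y)$ consist of the points whose coordinates in block $l$ have modulus at most $y_l$, for every $l$. Then
\[
Q_\Delta:=\conv\bigcup_{i\in\Delta}P(a_i)=\bigcup_{y\in Y_\Delta}P(y).
\]
If $Y_\Delta$ contains the all-ones vector, then $\vol Q_\Delta\ge\pi^{rd}$.

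Suppose instead that every $y\in Y_\Delta$ has an entry with $|y_l-1|>\varsigma$. Then $\sum_l\log y_l\le\sum_l(y_l-1)-\varsigma^2/4=-\varsigma^2/4$. For a point of $Q_\Delta$, the largest moduli in the $r$ blocks form a vector dominated by a point of $Y_\Delta$. Such vectors lie in a simplex of volume $r^r/r!\le e^r$, and in these variables Lebesgue measure has density $\pi^{rd}\prod_l2d\,y_l^{2d-1}$. Therefore
\[
\vol Q_\Delta\le\pi^{rd}(2ed)^re^{-(2d-1)\varsigma^2/4}\le\pi^{rd}/10,
\]
for a suitable $d$ polynomial in $N$.

\emph{Step 3: Realization by a linear system.} Let $A_0$ rotate the $j$-th complex coordinate with angular velocity $\Omega^j$, where $\Omega\ge4\pi$ is an integer. Any list of phases is attained within $4\pi/\Omega$ at some time in $[0,1]$. To see this, fix the phases in order, using a time increment of at most $2\pi/\Omega^j$ for the $j$-th one. The later increments disturb it by at most $4\pi/\Omega$.

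For $i\le m$, let all coordinates of the vector $b_i$ in block $l$ equal the $l$-th entry of $a_i$. Let $b_i=0$ for $m<i\le n$. Choose a small rational $\epsilon>0$ such that $\Theta=[b_1,\dots,b_n]+\epsilon I$ is invertible; at most $n$ values fail. With dynamics $A_0$ and input vectors $\Theta e_i$, $i\in\Delta$, the set reachable with unit fuel is
\[
\conv\{\pm e^{A_0t}\Theta e_i:\ i\in\Delta,\ 0\le t\le1\}.
\]
A polydisc is the convex hull of its torus. Hence this set is within Hausdorff distance $\epsilon+4\pi r\sqrt n/\Omega$ of $Q_{\Delta'}$, where $\Delta'=\Delta\cap\{1,\dots,m\}$ and $Q_\emptyset=\{0\}$. All these sets lie in a ball of polynomial radius. By Steiner's formula, there are $\Omega$ and $\epsilon$ of polynomial bit length for which the two volumes differ by at most $\pi^{rd}/10$, for every $\Delta$.

Finally, let $A=\Theta^{-1}A_0\Theta$. This puts the system in the form \eqref{eq:dyn} and divides all volumes by $|\det\Theta|$. Choose a rational $E$ with $0.7\,\pi^{rd}\le e^E|\det\Theta|\le0.8\,\pi^{rd}$.

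If the formula has a satisfying assignment with $k$ true variables, then $k(E)\le8Nk$; also $D\ge\log(9/8)>0.1$. Any $\Delta$ with $\vol R_\Delta\ge e^E/2$ supports a non-negative solution within $\varsigma$. It therefore yields a satisfying assignment with at most $|\Delta|/(4N)$ true variables. So the reduction loses a factor of at most two. Since $n$ is polynomial in $N$, Fact~\ref{f:ds} with $\varepsilon/2$ completes the proof.
\end{proof}

For every $p$, the order $\log n$ is unavoidable unless P${}={}$NP. Indeed, Olshevsky \cite{olshevsky} proves that minimal controllability is NP-hard to approximate within $c\log n$, for rational matrices with eigenvalues $1,\dots,n$. With $T=\log2$, their Gramians $W_\Delta$ are rational matrices of polynomial bit length. The inputs $u_i(t)=e_i^\top e^{A^\top(T-t)}y$ reach $W_\Delta y$ and have norm at most $2^{\mathrm{poly}(n)}|y|$. Hence $\vol R_\Delta$ is either zero or at least $2^{-\mathrm{poly}(n)}$, and Problem~\eqref{pr:one} contains minimal controllability.

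\section{Sharpness of the Submodularity Ratio}\label{app:sharp}

We prove the last assertion of Theorem~\ref{th:ratio}. For $q<\infty$, the number $x=\log(2q)/(4q)$ satisfies $(1-x)^q\ge e^{-2xq}=(2q)^{-1/2}\ge x$, so $\theta_p\ge x$. Thus
\[
\beta:=\max\{5\log(2q)/q,\;n^{-1/2}\}\le20\max\{\theta_p,n^{-1/2}\},
\]
where $\log(2q)/q$ is read as zero for $q=\infty$. It suffices to find sets with $g>0$ and $\sigma\le C\beta g$.

If $\beta\ge1$, take $k=1$, for which $\sigma=g$. We may also assume that $n=2d$ is even. Indeed, replacing $K_0$ by its Firey sum with a segment in a new coordinate multiplies all volumes by the same constant.

So let $\beta<1$. Fix a norm on $\R^d$, write $x=(x',x'')$, and let $\rho=1/(1+\beta/4)$. Define
\begin{gather*}
K_0=\big\{\|x'\|+\|x''\|+\beta\max\{\|x'\|,\|x''\|\}\le1\big\},\\
K_1=\{\|x'\|\le\rho,\ x''=0\},\qquad K_2=\{x'=0,\ \|x''\|\le\rho\}.
\end{gather*}
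With $Q=\{\|x'\|+\|x''\|\le1\}$, we have $K_0\subseteq Q/(1+\beta/2)$ and $K_1\oplus K_2\supseteq\rho Q$. Hence
\[
g\ge n\log\frac{1+\beta/2}{1+\beta/4}\ge\frac{\beta n}6 .
\]

Next, let $Q_1=\{\|x'\|+(1+\beta)\|x''\|\le1\}$. Since $K_0\subseteq Q_1$ and $K_1\subseteq\rho Q_1$, we have $K_0\oplus K_1\subseteq(1+\rho^q)^{1/q}Q_1$. The dilation factor is one if $q=\infty$. Otherwise $\rho^q\le e^{-q\beta/5}\le1/(2q)$, so its logarithm is at most $1/(2q^2)\le\beta^2$.

Under the density proportional to $e^{-\|x\|_{Q_1}}$, the variables $Y'=\|x'\|$ and $Y''=(1+\beta)\|x''\|$ are independent gamma variables with mean and variance $d$. By Jensen's inequality,
\[
\log\frac{\vol Q_1}{\vol K_0}=-\log\Ex\, e^{-\beta(Y'-Y''/(1+\beta))_+}\le\beta\Big(\frac{\sqrt{2d}}2+\beta d\Big)\le\beta^2n .
\]
Therefore $\sigma_1=\sigma_2\le2\beta^2n$, and $\sigma\le24\beta g$, as required. \qed

For fuel, this example also occurs in the model \eqref{eq:dyn} when $n\ge8$ is a multiple of four. Take the norm whose unit ball is a polydisc. Then $K_1$ and $K_2$ are polydiscs, and $K_0$ is the convex hull of three. Step~3 of Appendix~\ref{app:hard} realizes them by five actuators, to any desired accuracy.

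\end{document}
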